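# Online Service Request Duplicating Behind a Shared Link: A Phase Transition in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—The duplicates of a service request cross some links together, so their latencies contain a common random delay. This delay does not change which servers give the lowest mean latency. We ask whether it makes those servers harder to learn. In our model, each of $T$ requests goes to $K$ of $N$ servers, with $K\ge2$ fixed. Each latency is the sum of an independent, bounded private delay of unknown law and an unobserved shared delay of known law. When the shared delay is a sum of gamma stages of total shape $\beta$, we prove that the minimax regret for $N\le T\le N^K$ is $N^{1/\gamma}T^{1-1/\gamma}$ up to logarithmic factors, where $\gamma=\max\{2,2\beta-1\}$. In this range, one exponential hop leaves the rate $\sqrt{NT}$ of independent servers intact, two hops raise it to $N^{1/3}T^{2/3}$, and three raise it to $N^{1/5}T^{4/5}$. We also find the best exponent of $N$ in a $\sqrt T$ bound valid at all horizons, and show that for $\beta>3/2$ the penalty lasts for $N^{\Theta(K\beta)}$ requests. A lognormal or inverse Gaussian shared delay is as harmful as arbitrary dependence, up to a factor $T^{o(1)}$. The results hold for mean latency, and for outage probability when the deadline exceeds the range of the private delays.

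**Index Terms**—Vehicular edge computing, service request duplication, shared delay, combinatorial bandits, deconvolution

## 1 Introduction

An edge node (EN) can reduce latency by sending a request to several server vehicles (SeVs) and using the first answer. Li *et al.* [1] learn which SeVs to use. Their model splits the latency of a duplicate into upload, dispatch, computation and return. Several of these terms belong to the request and are the same for all its duplicates. The EN measures the upload term by timestamps, but the dispatch rate is allowed to be unknown. The learning rule then scores a duplication set by the product of the estimated marginal latency distributions.

This raises a question: *what does it cost not to measure the shared part of the latency?* One might expect no cost. The shared delay adds the same amount to the mean latency of every set, and it cancels from the differences between duplicates.

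Two difficulties stand in the way. First, the value of a set depends on the whole distributions of the private delays, and the shared delay blurs them. Second, differences reveal only how the selected SeVs relate to each other. This need not predict the value of a set that has not been tried.

We show that the cost is governed by the smoothness of the shared delay. For fixed $K$, bounded independent private delays and a known shared-delay law, our contributions are as follows.

- We determine the minimax regret, up to logarithmic factors, for sums of gamma stages and all horizons $N\le T\le N^K$. These are the horizons at which trying every set is too expensive. The rate changes at total shape $\beta=3/2$.
- We construct $K$ independent private delays whose joint advantage is almost invisible unless exactly those $K$ SeVs are selected. For lognormal or inverse Gaussian shared delay, this nearly reaches the lower bound previously known for arbitrary dependence.
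- We give an algorithm that matches the lower bound on $N\le T\le N^K$. It also attains the optimal exponent of $N$ among $\sqrt T$ bounds, and recovers the rate $\sqrt{NT}$ once $T\ge N^{10K\beta}$.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the results and proves the lower bound. Section 5 presents and analyzes the algorithm. Section 6 compares the rates, and Section 7 concludes.

## 2 Related Work

*Service Duplication.* Sun *et al.* [2] learn sets of $K$ replicas in a model with a common upload delay. Li *et al.* [1] add long-term cost and reliability constraints. Both use product distributions, following Chen *et al.* [3], whose analysis assumes independent arms. Poloczek and Ciucu [4] study replicas with a common additive term, but as a queueing problem with known distributions.

*Best-of-$K$ Bandits.* For independent arms, regret $\tilde O(\sqrt{NT})$ is known from Merlis and Mannor [5] and, in a more general setting, from Hu and Ghuge [6]. For arbitrary dependence, Simchowitz *et al.* [7] show that essentially all $\binom NK$ sets must be tried, which leads to regret of order $\sqrt{N^KT}$. They plant one dependent set among otherwise independent ones. We borrow this planting strategy, but cannot choose the dependence, since ours comes from one additive variable with a prescribed law. For linear rewards, a common additive confounder does not affect the optimal rate [8]. To our knowledge, the minimax regret for the minimum under a shared delay has not been determined before.

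*Deconvolution.* Identification from measurements with a common term goes back to Kotlarski [9]. Oscillating alternatives are standard in deconvolution lower bounds [10]. Fourier estimators of a linear functional, and smoothness thresholds for their root-$n$ convergence, are also known [11], [12], [13]. Our estimator for a single SeV is of this type. Our lower bound must in addition defeat adaptive, joint observation of $K$ SeVs. It uses frequencies that sum to zero, as do the shift-invariant statistics of multi-reference alignment [14].

## 3 System Model

### 3.1 Service-Level Latency

Let $2\le K<N\le T$. All $N$ SeVs are always available. For request $t$, the EN chooses a set $\mathcal A_t$ of $K$ SeVs, as in [2], and observes
$$L_{t,v}=Z_t+W_{t,v},\qquad v\in\mathcal A_t. \tag{1}$$
The service-level latency is $L_t=\min_{v\in\mathcal A_t}L_{t,v}$. All the variables $Z_t$ and $W_{t,v}$ are independent, and their laws do not depend on $t$. The *private delays* $W_v$ have arbitrary unknown laws on $[0,1]$. The *shared delay* $Z\ge0$ has a known law with density $f_Z$, but its value is not observed.

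### 3.2 Shape of the Shared Delay

We say that $Z$ has *shape* $\beta<\infty$ if it is a sum of finitely many independent gamma variables, with shapes $\beta_j$ summing to $\beta$ and arbitrary rates $\theta_j$. A path of $b$ exponential hops has shape $b$. Such a $Z$ has a smooth positive density on $(0,\infty)$, and its characteristic function satisfies
$$|\phi_Z(\tau)|\asymp(1+|\tau|)^{-\beta}. \tag{2}$$

We say that $Z$ has a *gamma summand of shape* $b$ if it is distributed as $Z'+Z''$, where $Z'$ is gamma of shape $b$ and $Z''$ is independent of $Z'$. This holds whenever $Z$ is infinitely divisible with Lévy density at least $be^{-\theta x}/x$ for some $\theta$. A delay of shape $\beta$ has Lévy density $\sum_j\beta_je^{-\theta_jx}/x$, so it has a gamma summand of shape $\beta$.

We say that $Z$ has *infinite shape* if it has finite variance, a continuous positive density on $(0,\infty)$, and gamma summands of arbitrarily large shape. Two examples follow.

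- The inverse Gaussian law has Lévy density $cx^{-3/2}e^{-ax}$. For any $b$, this exceeds $be^{-\theta x}/x$ when $\theta$ is large.
- The lognormal law has no drift and Lévy density $x^{-1}\int e^{-sx}\,\mathcal U(ds)$ for a measure $\mathcal U$ on $(0,\infty)$ [15]. If $\mathcal U$ had finite mass $b$, then $\mathbb Ee^{-sZ}\ge c(1+s)^{-b}$ would hold. But this Laplace transform decays faster than every power. Hence $\mathcal U((0,\theta])\to\infty$, which gives the required summands.

### 3.3 Latency and Reliability Objectives

The loss of request $t$ is $\ell(L_t)$. We take either $\ell(y)=y$ (latency) or $\ell(y)=\mathbb 1\{y>L^{\max}\}$ with a fixed $L^{\max}>1$ (outage). Put $F(w)=\mathbb E\ell(Z+w)$. The expected loss of a set $A$ is
$$\mu(A)=\mathbb E\,F\Big(\min_{v\in A}W_v\Big).$$
On $[0,1]$, the derivative $F'(w)$ equals $1$ or $f_Z(L^{\max}-w)$, so it lies between two positive constants. For finite shape, $F$ is smooth near $[0,1]$. We then redefine it outside $[0,1]$ so that it is smooth with compact support in $(-1,3)$.

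## 4 Problem Formulation and Analysis

### 4.1 Minimax Regret

The regret of a policy is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\mu(\mathcal A_t)-\min_{|A|=K}\mu(A)\Big).$$
Let $R^*$ be the infimum over policies of the supremum of $R(T)$ over the private laws.

Write $\Lambda=\ln T$. Positive constants $c,C$ depend only on $K$, $\ell$ and the law of $Z$. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\Lambda$.

**Theorem 1.** *Let $Z$ have shape $\beta<\infty$, and put*
$$\gamma=\max\{2,2\beta-1\},\qquad \kappa=K-2(K-1)/\gamma.$$

*(a) For $N\le T\le N^K$, we have $R^*=\tilde\Theta(N^{1/\gamma}T^{1-1/\gamma})$. If $\beta\le3/2$, then $R^*=\tilde\Theta(\sqrt{NT})$ for all $T\ge N$.*

*(b) For all $T\ge N$, we have $R^*=\tilde O(\sqrt{N^\kappa T})$. This is false for every smaller exponent of $N$.*

*(c) Let $\beta>3/2$. Then $R^*=\tilde\Theta(\sqrt{NT})$ for $T\ge N^{10K\beta}$. In contrast, if $T=\lceil N^\alpha\rceil$ with fixed $1<\alpha<K(\beta-\frac12)$, then $R^*/\sqrt{NT}$ grows at least as a positive power of $N$.*

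**Theorem 2.** *Let $Z$ have infinite shape. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $T\ge N$,*
$$c_\varepsilon T^{-\varepsilon}\min\{T,\sqrt{N^KT}\}\le R^*\le\tilde O\big(\min\{T,\sqrt{N^KT}\}\big).$$

Both theorems are proved in Section 5.4. Their lower bounds come from the next proposition.

**Proposition 1.** *In all the cases above, $R^*\ge c\sqrt{NT}$. If $Z$ has a gamma summand of shape $b\ge1$ and $\gamma=2b-1$, then, with $c$ also depending on $b$,*
$$R^*\ge c\Lambda^{-K-3}\cdot\begin{cases}T\,(N/T)^{1/\gamma},&T\le N^K,\\[2pt] \sqrt{N^KT}\;T^{-(K-1)/(K\gamma)},&T\ge N^K.\end{cases} \tag{3}$$

The rest of this section proves Proposition 1.

### 4.2 Searching for a Planted Set

We use the standard averaging argument for bandit lower bounds [16].

**Lemma 1.** *Consider a null instance and one instance for each $K$-set $B$. Suppose that, for one play of $A$, the KL divergence from the null to instance $B$ is at most*
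$$a_1\mathbb 1\{A\cap B\ne\emptyset\}+a_2\mathbb 1\{A=B\},\qquad\text{where}\quad T\Big(\frac{K^2a_1}{N}+\frac{a_2}{\binom NK}\Big)\le\frac18 .$$
*Then every policy, in some instance $B$, plays sets other than $B$ at least $5T/12$ times in expectation.*

**Proof.** A uniformly random $B$ meets a given $A$ with probability at most $K^2/N$. By the chain rule, the divergence between the laws of the histories is at most $1/8$ on average over $B$. By Pinsker's inequality, their average total variation distance is at most $1/4$. Under the null, the average fraction of plays spent on $B$ is $1/\binom NK\le1/3$. Under instance $B$, it is therefore at most $7/12$ on average. □

For the first claim of Proposition 1, let the private delays be Bernoulli$(1/2)$ under the null. In instance $B$, lower the parameter to $1/2-\epsilon$ on $B$. Then $a_1=C\epsilon^2$ and $a_2=0$ are admissible, even if $Z$ is revealed. Every $A\ne B$ is worse than $B$ by at least $c\epsilon$. Taking $\epsilon=c\sqrt{N/T}$ gives $R^*\ge c\sqrt{NT}$.

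This bound also gives (3) when $T$ is at most a constant. We assume from now on that $T$ is large.

### 4.3 The Hard Instances

Let $c_1\le1/2$ be a small constant, and set
$$\delta_0=\min\{1,(N^K/T)^{1/(2K)}\},\quad \delta=c_1\delta_0,\quad \Delta=\Lambda^{-2},\quad h=\Lambda^{-3}\Big(\frac N{T\delta_0^2}\Big)^{1/\gamma}.$$
Here $N/(T\delta_0^2)=\max\{N/T,\,T^{-(K-1)/K}\}$ lies in $[1/T,1]$, so $\Delta/h\ge\Lambda$. We call a quantity *negligible* if it is $O(e^{-c\Lambda^2})$. Such a quantity is eventually smaller than any power of $1/T$.

Let $W_v$ be the nearest point of $[0,1]$ to
$$W_v^\circ=\tfrac12+\Delta G_v+hU_v .$$
The $G_v$ and $U_v$ are independent, and $\Pr(G_v=g)=p_g=2^{-|g|}/3$ for $g\in\mathbb Z$. Under the null, each $U_v$ has the standard normal density $\varphi$. In instance $B=\{v_1<\dots<v_K\}$, the variable $U_{v_j}$ instead has density $\varphi(u)(1+\delta\sin\omega_ju)$, where
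$$\omega_j=2^{j-1}\Lambda\quad(j<K),\qquad \omega_K=-(2^{K-1}-1)\Lambda .$$

These frequencies sum to zero, and they have no other relation with coefficients $0,\pm1$:
$$\Big|\sum_j\sigma_j\omega_j\Big|\ge\Lambda\quad\text{for }\sigma\in\{0,\pm1\}^K\setminus\{0,\pm(1,\dots,1)\}. \tag{4}$$
Indeed, the sum equals $\Lambda\sum_{j<K}(\sigma_j-\sigma_K)2^{j-1}$. If $\sigma_K=0$, the last nonzero term dominates. Otherwise, all nonzero terms have the same sign.

In every instance, $\Pr(W_v\ne W_v^\circ)$ and $\mathbb E|W_v-W_v^\circ|$ are negligible. So we may give the policy the unclipped observation $O=(Z+W_v^\circ)_{v\in A}$ and charge it $\ell(\min O)$. This changes expected losses and expected play counts negligibly. Write $\mathbb E_0$ for expectation under the null.

The next lemma says that an oscillation is hidden unless its frequencies cancel. The lattice term $\Delta G_v$ is needed here. It prevents the EN from recognizing the requests with $Z$ close to zero, which would otherwise be too informative.

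**Lemma 2.** *Let $|A|=K$, and let $\xi\in\mathbb R^A$ have sum $\lambda$ with $|\lambda|\ge\Lambda$. Then*
$$\mathbb E_0\Big|\mathbb E_0\big[e^{i\langle\xi,U\rangle}\mid O\big]\Big|^2\le \frac{CN}{T\delta_0^2}.$$

**Proof.** Adding independent noise to $O$ cannot increase the left side, by Jensen's inequality. So assume that $Z$ is gamma, with density $f(z)\propto z^{b-1}e^{-\theta z}$.

Let $\bar U$ be the average of the $U_v$ over $A$, and put $D_v=U_v-\bar U$. Then $\bar U\sim\mathcal N(0,1/K)$ is independent of $D$. Fix $a\in A$, and put
$$J_v=G_v-G_a,\qquad Y=Z+\Delta G_a+h\bar U .$$
The observation is a function of $(D,J,Y)$, and $e^{i\langle\xi,U\rangle}=e^{i\langle\xi,D\rangle}e^{i\lambda\bar U}$. Since $D$ is independent of $(\bar U,J,Y)$, it suffices to bound $\mathbb E_0|\mathbb E_0[e^{i\lambda\bar U}\mid J,Y]|^2$.

Given $J$, the law of $G_a$ is $\nu_g\propto\prod_{v\in A}p_{g+J_v}$. In particular, $\nu_{g+1}\le2^K\nu_g$. Define
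$$q(y)=\mathbb E_0f(y-h\bar U),\qquad \tilde q(y)=\mathbb E_0\big[e^{i\lambda\bar U}f(y-h\bar U)\big],\qquad \bar q(y)=q(y)+q(y+\Delta).$$
The bound on $\nu$ gives $\sum_g\nu_g\bar q(y-g\Delta)\le(1+2^K)\sum_g\nu_gq(y-g\Delta)$. Conditionally on $J$, the quantity to be bounded is therefore
$$\int\frac{|\sum_g\nu_g\tilde q(y-g\Delta)|^2}{\sum_g\nu_gq(y-g\Delta)}\,dy\le(1+2^K)\int\frac{|\tilde q(y)|^2}{\bar q(y)}\,dy, \tag{5}$$
where we also used the Cauchy–Schwarz inequality in the sum over $g$.

Since $|\tilde q|\le q$, the region $y<-\Delta/2$ contributes at most $C\Pr(\bar U<-\Lambda/2)$, which is negligible. For $y\ge-\Delta/2$, restricting to the event $|h\bar U|\le\Delta/4$ gives
$$\bar q(y)\ge q(y+\Delta)\ge c\Delta^{b-1}e^{-\theta y}.$$
Next,
$$\int\tilde q(y)e^{(\theta/2+i\tau)y}dy=\Big(\frac12-\frac{i\tau}\theta\Big)^{-b}\exp\Big(\frac{(\theta h/2+i(h\tau+\lambda))^2}{2K}\Big).$$
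Apply Plancherel's theorem and split the integral at $|\tau|=\Lambda/(2h)$:
$$\int|\tilde q(y)|^2e^{\theta y}dy\le C\int(1+|\tau|)^{-2b}e^{-(h\tau+\lambda)^2/K}d\tau\le Ce^{-\Lambda^2/(4K)}+Ch^{2b-1}.$$
Thus (5) is at most $C\Lambda^{\gamma-1}h^\gamma$ plus a negligible term. The definition of $h$ gives the claim. □

The one combination whose frequencies cancel does affect the loss.

**Lemma 3.** *For $A=B$, let $M=\mathbb E_0[\ell(\min O)\exp(i\sum_j\omega_jU_{v_j})]$. Then $\operatorname{Re}(i^{-K}M)\le-ch\Lambda^{-K}$.*

**Proof.** Up to a negligible error, we may replace $\ell(\min O)$ by
$$F\Big(\min_jW_{v_j}\Big)=F(0)+\int_0^1F'(x)\prod_j\mathbb 1\{W_{v_j}>x\}\,dx.$$
The term $F(0)$ contributes negligibly. Put $x_g=\frac12+g\Delta$ and $\Phi_j(u)=\int_u^\infty e^{i\omega_js}\varphi(s)\,ds$. By independence, up to a negligible error,
$$M=\int_0^1F'(x)\prod_j\Psi_j(x)\,dx,\qquad \Psi_j(x)=\sum_gp_g\Phi_j\Big(\frac{x-x_g}h\Big).$$

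Integrate by parts twice. For $u<0$, first write $\Phi_j(u)=e^{-\omega_j^2/2}-\int_{-\infty}^ue^{i\omega_js}\varphi(s)\,ds$. Uniformly in $u$, and up to a negligible error, we obtain
$$\Phi_j(u)=\frac i{\omega_j}\Big(e^{i\omega_ju}\varphi(u)+O(\Lambda^{-1}e^{-u^2/4})\Big).$$

Let $x_g$ be the lattice point nearest to $x$, and put $u=(x-x_g)/h$. All other lattice points are at distance at least $h\Lambda/2$ from $x$, so they contribute negligibly to $\Psi_j(x)$. Because $\sum_j\omega_j=0$, up to a negligible error,
$$i^{-K}\prod_j\omega_j\Psi_j(x)=p_g^K\Big(\varphi(u)^K+O(\Lambda^{-1}e^{-u^2/4})\Big).$$
Multiply by $F'(x)$ and integrate. The main terms are nonnegative, and the one with $g=0$ contributes at least $ch$. The error terms contribute $O(h/\Lambda)$ in total. Finally, $\prod_j\omega_j$ is negative and has modulus at most $C\Lambda^K$. □

### 4.4 Completing the Lower Bound

**Proof of (3).** When $A$ is played, the likelihood ratio of $O$ under instance $B$ relative to the null is
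$$\mathcal L=\mathbb E_0\Big[\prod_{j:\,v_j\in A}(1+\delta\sin\omega_jU_{v_j})\;\Big|\;O\Big]\ge2^{-K}.$$
Expand the product into complex exponentials. Each nonconstant term has a coefficient of modulus at most $\delta$. By (4), Lemma 2 applies to all these terms except two, which occur only when $A=B$. Hence
$$\mathcal L-1=\mathbb 1\{A=B\}\cdot2\operatorname{Re}\,\mathbb E_0\Big[\Big(\frac\delta{2i}\Big)^Ke^{i\sum_j\omega_jU_{v_j}}\,\Big|\,O\Big]+\mathcal E, \tag{6}$$
where $\mathbb E_0\mathcal E^2\le Cc_1^2N/T$, and $\mathcal E=0$ if $A\cap B=\emptyset$.

The KL divergence from the null is
$$\mathbb E_0[-\ln\mathcal L]\le\mathbb E_0\big[(\mathcal L-1)^2/\mathcal L\big]\le2^K\mathbb E_0(\mathcal L-1)^2 .$$
So we may take $a_1=Cc_1^2N/T$ and $a_2=C\delta^{2K}\le Cc_1^{2K}N^K/T$. For small $c_1$, Lemma 1 applies.

Under the null, all sets have the same expected loss. Instance $B$ changes the expected loss of $A$ by $\mathbb E_0[\ell(\min O)(\mathcal L-1)]$. Since $\ell(\min O)$ has a bounded second moment, $\mathcal E$ contributes $O(\sqrt{N/T})$. By (6) and Lemma 3, every $A\ne B$ satisfies, in instance $B$,
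$$\mu(A)-\mu(B)\ge c\,\delta_0^Kh\Lambda^{-K}-C\sqrt{N/T}.$$
Lemma 1 now gives $R^*\ge cT\delta_0^Kh\Lambda^{-K}-C\sqrt{NT}$. Combining this with $R^*\ge c\sqrt{NT}$ yields $R^*\ge cT\delta_0^Kh\Lambda^{-K}$, which is (3). □

## 5 Algorithm Design

Let $Z$ have finite shape. If $\beta<3/2$, the EN draws an independent gamma variable of shape $3/2-\beta$ for each request and adds it to all the recorded latencies. It leaves $F$ unchanged. We may therefore assume that $\beta\ge3/2$ and $\gamma=2\beta-1$. By (2), $f_Z$ is then bounded.

The algorithm splits the expected loss at a resolution $h\le1$. The coarse part is learned one SeV at a time, and the fine part one set at a time.

Let $\eta$ be the average of $\rho=\lceil16\beta\rceil$ independent uniform variables on $[0,1]$, so that $|\phi_\eta(\tau)|\le C(1+|\tau|)^{-\rho}$. With independent copies $\eta_v$, define
$$X_v=W_v+h\eta_v\in[0,2],\qquad \mu_h(A)=\mathbb E\,F\Big(\min_{v\in A}X_v\Big).$$
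Then $|\mu(A)-\mu_h(A)|\le Ch$.

We work with a family of *active* sets and play only those sets. An SeV is active if it belongs to an active set. In Lemmas 4–6, the accuracy $\epsilon$ is a power of $1/2$ with $\epsilon\ge T^{-1/2}$. The phrase "to within $C\epsilon$" means simultaneously for all active sets, with probability at least $1-T^{-3}$. We write $\hat g(\tau)=\int g(y)e^{-i\tau y}dy$.

### 5.1 Per-Server Estimation of the Coarse Part

**Lemma 4.** *Let $\epsilon\le h\le1$. From $m=\lceil\Lambda^2h^{2-\gamma}\epsilon^{-2}\rceil$ observations of each active SeV, one can estimate $\mu_h$ to within $C\epsilon$.*

**Proof.** We first estimate $\psi_v(x)=\mathbb E\min(X_v,x)$ for $x\in[0,2]$. Let $\zeta_x$ be the continuous function that equals $\min(y,x)$ on $[0,2]$, is linear on $[2,3]$, and vanishes outside $[0,3]$. Its derivative has bounded variation, so $|\hat\zeta_x(\tau)|\le C(1+|\tau|)^{-2}$ uniformly in $x$. Define
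$$g_x(y)=\frac1{2\pi}\int\hat\zeta_x(\tau)\frac{\phi_\eta(h\tau)}{\phi_Z(\tau)}e^{i\tau y}d\tau .$$
Then $\mathbb Eg_x(Z+W_v)=\psi_v(x)$. By (2) and Plancherel's theorem,
$$\|g_x\|_\infty\le Ch^{1-\beta},\qquad \|g_x\|_2^2\le C\int\frac{(1+|\tau|)^{2\beta-4}}{(1+h|\tau|)^{2\rho}}d\tau\le C\Lambda h^{2-\gamma}.$$
The density of $Z+W_v$ is bounded, so $g_x(Z+W_v)$ has variance at most $C\Lambda h^{2-\gamma}$. By Bernstein's inequality, the sample mean has error at most $C(\epsilon+\epsilon^2h^{\beta-2})\le C\epsilon$. With the required probability, this holds for all active $v$ and all $x$ in the grid $\epsilon\mathbb Z\cap[0,2]$.

For each active $v$, choose a law on the grid whose function $\tilde\psi_v$ minimizes the largest deviation from these sample means. This is a linear program. Some grid law matches $\psi_v$ at every grid point, namely the one obtained by rounding $X_v$ randomly to its two neighbors without changing the mean. Since $\psi_v$ and $\tilde\psi_v$ are 1-Lipschitz, $\|\tilde\psi_v-\psi_v\|_\infty\le C\epsilon$.

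For $X,y\in[0,2]$, integration by parts gives
$$F(\min(X,y))=F(0)+F'(y)\min(X,y)-\int_0^yF''(x)\min(X,x)\,dx .$$
Take $y$ to be the minimum over the other members of $A$. The identity shows that replacing the law of one $X_v$ by its fitted law changes $\mu_h(A)$ by at most $C\epsilon$. Replace the $K$ laws one at a time. The product of the fitted laws gives the required estimate. □

### 5.2 Per-Set Estimation of the Fine Part

**Lemma 5.** *From $\lceil\Lambda h^2\epsilon^{-2}\rceil$ plays of each active set, one can estimate $\mu-\mu_h$ to within $C\epsilon$.*

**Proof.** Let $\tilde\ell$ have Fourier transform $\hat F/\phi_Z$. Since $\hat F$ decays faster than every power, $\tilde\ell$ is Lipschitz, and $\mathbb E\tilde\ell(Z+w)=F(w)$ for all $w$. On each play of $A$, the EN draws fresh $\eta_v$ and computes
$$\tilde\ell\Big(\min_{v\in A}L_{t,v}\Big)-\tilde\ell\Big(\min_{v\in A}(L_{t,v}+h\eta_v)\Big).$$
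This statistic has mean $\mu(A)-\mu_h(A)$ and modulus at most $Ch$. Apply Hoeffding's inequality and a union bound over at most $T^K$ sets. □

### 5.3 Sharing Information at Long Horizons

At high accuracy, a pilot estimate makes the coarse part almost linear in the remaining errors. We exploit this with a weighted version of the Kiefer–Wolfowitz design [17].

**Lemma 6.** *Let $\epsilon\le N^{-4K\beta}$ and $h=N^{-K/2}$. From $\tilde O(N\epsilon^{-2})$ plays of active sets, one can estimate $\mu_h$ to within $C\epsilon$.*

**Proof.** *Expansion.* Let $u_k$ be the Fourier coefficients of the $2\pi$-periodic function equal to $1$ on $(0,\pi)$ and to $0$ on $(-\pi,0)$. Then $|u_k|\le C/(1+|k|)$. Let $\phi_v$ be the characteristic function of $W_v$. For $x\in[-1,3]$ we have $|X_v-x|<\pi$, and hence
$$\Pr(X_v>x)=\sum_{k\in\mathbb Z}u_k\phi_\eta(hk)\phi_v(k)e^{-ikx}.$$
Insert this into $\mu_h(A)=\int_{-1}^3F'(x)\prod_{v\in A}\Pr(X_v>x)\,dx$. For $A=\{v_1<\dots<v_K\}$ and $s=\sum_jk_j$, we get
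$$\mu_h(A)=\sum_{k\in\mathbb Z^K}w_k\Gamma_k(A),$$
where
$$\Gamma_k(A)=\phi_Z(s)\prod_j\phi_{v_j}(k_j),\qquad w_k=\frac{\widehat{F'}(s)}{\phi_Z(s)}\prod_ju_{k_j}\phi_\eta(hk_j).$$
A play of $A$ gives the unbiased estimate $\exp(i\sum_jk_jL_{t,v_j})$ of $\Gamma_k(A)$.

The ratio $\widehat{F'}/\phi_Z$ is bounded, so $S:=\sum_k|w_k|\le C(\ln N)^K$. Put $Q=\epsilon^{-1/(4\beta)}\ge h^{-2}$. The terms with $\max_j|k_j|>Q$ contribute at most
$$C(\ln N)^K(hQ)^{-\rho}\le C(\ln N)^K\epsilon^2\le C\epsilon.$$
We discard them, together with the terms for which $w_k=0$.

*Pilot.* Observe each active SeV $\lceil\Lambda\epsilon^{-2}\rceil$ times. For integers $|k|\le Q$, estimate $\phi_v(k)$ by the sample mean of $e^{ikL_{t,v}}/\phi_Z(k)$. With high probability, all errors are at most $CQ^\beta\epsilon=C\epsilon^{3/4}$. Expanding the product around the pilot values gives
$$\Gamma_k(A)=\tilde\Gamma_k(A)+a_k(A)^*\mathbf d_k+O(\epsilon^{3/2}).$$
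Here $\tilde\Gamma_k(A)$ and $a_k(A)\in\mathbb C^{KN}$ are known. The unknown vector $\mathbf d_k$ lists the pilot errors at $k_1,\dots,k_K$.

*Design.* For a distribution $\pi$ on the active sets, let $V_k=\sum_A\pi(A)a_k(A)a_k(A)^*$. Regard it as an operator on the span of the vectors $a_k(A)$. Choose $\pi$ to maximize $\sum_k|w_k|\ln\det V_k$, and put $b_k(A)^2=a_k(A)^*V_k^{-1}a_k(A)$. The derivative in the direction of any active $A$ is nonpositive, so $\sum_k|w_k|b_k(A)^2\le KNS$. By the Cauchy–Schwarz inequality,
$$\sum_k|w_k|\,b_k(A)\le S\sqrt{KN}. \tag{7}$$

*Regression.* Put $n=\Lambda^{2K+1}N\epsilon^{-2}$, and play each active $A$ exactly $\lceil n\pi(A)\rceil$ times. This takes at most $n+N^K\le2n$ plays. For each $k$, estimate $a_k(A)^*\mathbf d_k$ by least squares from the responses $\exp(i\sum_jk_jL_{t,v_j})-\tilde\Gamma_k(\mathcal A_t)$.

The Gram matrix dominates $nV_k$. The estimate is therefore a linear combination of the responses whose coefficient vector has norm at most $b_k(A)/\sqrt n$. By Hoeffding's inequality and a union bound, its random error is at most $Cb_k(A)\sqrt{\Lambda/n}$. By the Cauchy–Schwarz inequality, its bias is at most $Cb_k(A)\epsilon^{3/2}$. Add back $\tilde\Gamma_k(A)$ and sum with the weights $w_k$. By (7), the total error is at most
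$$C\epsilon+CS\sqrt N\big(\sqrt{\Lambda/n}+\epsilon^{3/2}\big)\le C\epsilon. \qquad\square$$

### 5.4 Algorithm Performance Analysis

Algorithm 1 places these estimators in the usual phased elimination scheme [16]. Let $C_0$ be large enough that the constants in Lemmas 4–6, and in $|\mu-\mu_h|\le Ch$, are at most $C_0/2$.

**Algorithm 1. Duplication Behind a Shared Link**

1. Make all $K$-sets active. For $r=1,2,\dots$, set $\epsilon=\epsilon_r=2^{-r}$ and run steps 2–4. Stop after $T$ requests.
2. If $\epsilon>N^{-4K\beta}$, set $h=\max\{\epsilon,N^{-(K-1)/\gamma}\}$ and estimate $\mu_h$ by Lemma 4. Otherwise, set $h=N^{-K/2}$ and use Lemma 6.
3. If $h>\epsilon$, add the estimate of $\mu-\mu_h$ from Lemma 5.
4. Deactivate every set whose estimate exceeds the smallest estimate by more than $2C_0\epsilon$.

**Proof of Theorem 1.** A phase uses at least $\epsilon^{-2}$ requests, so every completed phase has $\epsilon\ge T^{-1/2}$. The event that some estimate errs by more than $C_0\epsilon$ contributes $O(1)$ to the regret. Outside this event, an optimal set stays active, and each play in phase $r$ has regret at most $C\epsilon_r$. If phase $r$ has length $n_r$, then for every $\bar\epsilon>0$,
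$$R(T)\le C+CT\bar\epsilon+C\sum_{r:\,\epsilon_r>\bar\epsilon}\epsilon_rn_r. \tag{8}$$

Let $h_0=N^{-(K-1)/\gamma}$, so that $Nh_0^{2-\gamma}=N^Kh_0^2=N^\kappa$. There are three kinds of phases:

- If $\epsilon\ge h_0$, the length is $\tilde O(N\epsilon^{-\gamma})$.
- If $N^{-4K\beta}<\epsilon<h_0$, it is $\tilde O(N^\kappa\epsilon^{-2})$.
- If $\epsilon\le N^{-4K\beta}$, it is $\tilde O(N\epsilon^{-2})$.

The first two expressions cross at $\epsilon=h_0$. Hence in all cases
$$n_r=\tilde O\big(\min\{N\epsilon_r^{-\gamma},\,N^\kappa\epsilon_r^{-2}\}\big).$$

Taking $\bar\epsilon=(N/T)^{1/\gamma}$ in (8) gives $\tilde O(N^{1/\gamma}T^{1-1/\gamma})$ for all $T\ge N$. Proposition 1 matches this as claimed in (a): use (3) with $b=\beta$ if $\beta>3/2$, and the bound $c\sqrt{NT}$ otherwise.

Taking $\bar\epsilon=\sqrt{N^\kappa/T}$ gives $\tilde O(\sqrt{N^\kappa T})$. At $T=N^K$, the rate in (a) equals $\sqrt{N^\kappa T}$, so $\kappa$ cannot be lowered. This proves (b).

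For (c), the phases with $\epsilon_r>N^{-4K\beta}$ cost $\tilde O(N^{\kappa+4K\beta})=\tilde O(N^{5K\beta})$ in total. Taking $\bar\epsilon=\sqrt{N/T}$ gives
$$R(T)=\tilde O\big(\sqrt{NT}+N^{5K\beta}\big),$$
which is $\tilde O(\sqrt{NT})$ for $T\ge N^{10K\beta}$. Finally, divide the two rates in (3) by $\sqrt{NT}$. The results are
$$(T/N)^{1/2-1/\gamma}\qquad\text{and}\qquad\big(N^{1/2}T^{-1/(K\gamma)}\big)^{K-1}.$$
For $T=\lceil N^\alpha\rceil$ with $1<\alpha<K\gamma/2=K(\beta-\frac12)$, both grow as positive powers of $N$. □

**Proof of Theorem 2.** Both rates in (3) are at least $T^{-1/\gamma}\min\{T,\sqrt{N^KT}\}$. Choosing $b$ with $1/\gamma<\varepsilon$ gives the lower bound.

For the upper bound, run the same elimination scheme, but play each active set $O(\Lambda\epsilon^{-2})$ times per phase. Estimate its loss by a median of means, which is valid because $\ell(L_t)$ has bounded variance. Then (8) gives $\tilde O(\sqrt{N^KT})$. The bound $CT$ is immediate. □

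### 5.5 Limitations of the Results

First, for $3/2<\beta<\infty$ and $N^K<T<N^{10K\beta}$, our upper and lower bounds do not match in general. The exact rate there remains open.

Second, we cap the number of duplicates of every request. The formulation in [1] limits only the long-run cost, which allows occasional broadcasts to all SeVs. Our lower bound (3) does not cover such policies.

Third, Algorithm 1 needs the law of $Z$ and enumerates the $K$-sets. The hidden constants and logarithmic factors grow with $K$. The rates are worst-case rates, and the hard private delays have many narrow modes.

## 6 Evaluation

Our comparison is analytical, and we report no simulations. The table lists the minimax regret for $N\le T\le N^K$, up to logarithmic factors. The entry $\kappa$ is the infimum of the exponents for which a bound $\tilde O(\sqrt{N^\kappa T})$ holds at all horizons.

| Shared delay | Regret for $N\le T\le N^K$ | $\kappa$ |
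|---|---|---|
| Absent or measured [5], [6] | $\sqrt{NT}$ | $1$ |
| One exponential hop | $\sqrt{NT}$ | $1$ |
| Two exponential hops | $N^{1/3}T^{2/3}$ | $(K+2)/3$ |
| Three exponential hops | $N^{1/5}T^{4/5}$ | $(3K+2)/5$ |
| Lognormal or inverse Gaussian | $T^{1-o(1)}$ | $K$ |
| Arbitrary dependence [7] | $T$ | $K$ |

Even a single hop must be corrected for. Let $K=2$, let $Z$ be exponential with mean $1$, let $W_1=W_2=1/3$, and let $W_3$ be Bernoulli$(1/2)$. The true mean latencies are $4/3$ for $\{1,2\}$ and $7/6$ for $\{1,3\}$.

The product of the observed marginals treats $Z$ as if each duplicate had its own copy. For independent copies $Z_1,Z_2$,
$$\mathbb E\min(Z_1+a,Z_2+b)=\min(a,b)+1-\tfrac12e^{-|a-b|}.$$
This gives the score $5/6\approx0.833$ to $\{1,2\}$, and $7/6-(e^{-1/3}+e^{-2/3})/4\approx0.859$ to both $\{1,3\}$ and $\{2,3\}$. Even with exact marginals, the product rule selects $\{1,2\}$ and loses $1/6$ per request. Algorithm 1 has regret $\tilde O(\sqrt T)$ on this instance.

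## 7 Conclusion

With a fixed number of duplicates per request, an unmeasured shared delay can change how fast the best duplication set is learned. For gamma stages of known law, the loss is at most logarithmic up to total shape $3/2$. Beyond that threshold it is polynomial, and it persists for $N^{\Theta(K\beta)}$ requests. For lognormal or inverse Gaussian delay, the independence of the private delays gives almost no worst-case advantage. Timestamping the shared links restores the rate of independent servers. Whether occasional broadcasts under a long-run budget can do the same is a question for future work.
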